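\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\J}{\mathcal{J}_0^2 f}
\newcommand{\T}{\mathcal{T}^W}

\title{Limits of second-order gradient sampling: convergence to a noncritical point and the memory needed for superlinear speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gebken's second-order gradient sampling method converges for convex functions with locally bounded Hessians, and it was conjectured to be superlinearly convergent for suitable functions and parameters. We establish limits for both statements. First, we construct convex semialgebraic functions on $\R^3$, including maximum eigenvalue functions, whose Hessians are unbounded near a single point and on which the method converges to a noncritical point from an open set of initial points. This holds whenever the radii $\eps_j$ and tolerances $\tau_j$ satisfy $\t au_j\eps_j=o(\eps_{j+1})$. If $\tau_j$ is also bounded below by a power of $\eps_j$, then one of the functions defeats every rule for reusing old samples. Second, for maxima of $m$ functions of class $C^3$ with quadratic growth, and parameters with $\eps_j^2=o(\tau_j)$ and $\tau_j\eps_j=o(\eps_{j+1}^2)$, we determine how much memory the method needs. Keeping $m-1$ previous iterates bounds the number of oracle calls per radius near the minimizer, which permits superlinear convergence. With memory at most $m-2$, convergence can be merely linear, even if all $m$ functions are convex polynomials.
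\end{abstract}

\section{Introduction}

Steepest descent with exact line searches can converge to a noncritical point of a nonsmooth convex function, as Wolfe's example shows \cite{W}. Gradient sampling \cite{BLO,K} prevents this by collecting gradients from a ball around the iterate. In \cite{G}, Gebken proposed to collect Hessians as well and to minimize the maximum of the resulting Taylor polynomials over the ball. The radius $\eps_j$ is replaced by $\eps_{j+1}$ once the predicted decrease is less than $\tau_j\eps_j$, where $\tau_j$ is a tolerance. The main result (\cite{G}, Theorem 13) states that accumulation points are critical if the initial level set is bounded and the objective is either of max-type or convex with locally bounded Hessians (existing almost everywhere).

The experiments in \cite{G} suggest two improvements. The first is to remove the bound on the Hessians. It excludes the Euclidean norm and typical eigenvalue functions, and it is violated by the half-and-half function, on which the method performs well (\cite{G}, Section 5.2). The second is a rate. Section 6 of \cite{G} conjectures superlinear convergence, with boundedly many oracle calls per radius, for a suitable class of functions and suitable parameters.

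The strongest subsequent results we know of are due to Gebken and Ulbrich \cite{GU1,GU2}. They treat lower-$C^2$ functions, and obtain superlinear convergence in terms of oracle calls for finite maxima with a growth condition. They change the setting in two ways, however. Their oracle returns derivatives of the selection functions in a fixed representation, which are locally bounded, although the experiments in \cite{GU1} use the derivatives of the objective itself. Furthermore, they replace the relative decrease test of \cite{G} by an absolute test on the model error. Their theorems therefore do not decide either question for the original method.

We show that both changes matter.
\begin{itemize}
\item The bound on the Hessians cannot be removed, even at a single point of a convex semialgebraic function (Theorem \ref{thm:fail}). We assume $24\tau_j\eps_j\le\eps_{j+1}$ for large $j$, which covers all geometrically or polynomially decreasing radii with vanishing tolerances. If old samples are reused, we also assume a lower bound on $\tau_j$ by a power of $\eps_j$. The failure occurs on an open set of initial points, and it disappears if large Hessians are discarded (Proposition \ref{prop:safe}). For arbitrary vanishing parameter sequences, we give a simpler example that depends on the sequences and is not semialgebraic (Proposition \ref{prop:any}).
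\item For maxima of $m$ smooth functions with quadratic growth, the speed depends on the reuse of old samples, which is optional in \cite{G}. Under the parameter conditions stated in the abstract, memory $m-2$ can lead to linear convergence (Theorem \ref{thm:linear}), while keeping $m-1$ iterates locally bounds the number of oracle calls per radius (Theorem \ref{thm:fast}).
\end{itemize}

The closest earlier counterexample is Example 1 of \cite{G}, which uses a nonconvex function, one initial point and one sequence of radii. Failures of Newton's method with line searches on smooth functions are constructed in \cite{M,JT}, and the danger of rapidly growing model Hessians is known from trust-region theory (\cite{CGT}, Section 8.4). Our iterates alternate between two cones while approaching their apex. This pattern goes back to \cite{W}, and a cycle of directions is also used in \cite{L} for stochastic subgradient methods. The difficulty here is that the matrices must be true Hessians of one convex semialgebraic function, and that the method may draw as many samples as it needs before each step.

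Section \ref{sec:prelim} recalls the method. Section \ref{sec:fail} treats convergence, Section \ref{sec:rate} treats speed, and Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $B_\eps(x)$ for the closed ball. For a locally Lipschitz $f:\R^n\to\R$, the \emph{$0$-jet} $\J(y)$ of \cite{G} consists of all limits of tuples $(y^i,f(y^i),\nabla f(y^i),\nabla^2f(y^i))$, where $y^i\to y$ and $f$ is twice differentiable at $y^i$. To \emph{sample} at $y$ means to obtain one element $J=(y,f(y),g,H)$ of $\J(y)$. This counts as one oracle call. We call $y$ the \emph{base point} of $J$ and put
\[
p_J(z):=f(y)+g^\top(z-y)+\tfrac12(z-y)^\top H(z-y),\qquad \T:=\max_{J\in W}p_J .
\]
Algorithms 2 and 3 of \cite{G}, with the option in Remark 5(b) there, can be combined as follows.

\begin{algo}\label{alg}
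Choose $x^0\in\R^n$, $c\in(0,1)$ and positive sequences $(\eps_j)_j$, $(\tau_j)_j$ with $\eps_j\to0$. Start with $x=x^0$ and $j=1$.
\begin{enumerate}[itemsep=0pt]
\item Sample at $x$. Let $W$ consist of this element and, optionally, of earlier samples with base points in $B_{\eps_j}(x)$.
\item Compute a minimizer $\bar z$ of $\T$ on $B_{\eps_j}(x)$ and set $\theta=\T(\bar z)$.
\item If $f(x)-\theta<\tau_j\eps_j$, set $x^j=x$, increase $j$ by one and go to Step 1.
\item If $f(\bar z)\le c\theta+(1-c)f(x)$, replace $x$ by $\bar z$ (a \emph{descent step}) and go to Step 1.
\item Sample at $\bar z$, add the result to $W$ and go to Step 2.
\end{enumerate}
\end{algo}

The \emph{iterates} are $x^0$ and the points produced by descent steps. A \emph{round} lasts from one execution of Step 1 to the next. The method analyzed in \cite{G} reuses no samples and has $\tau_j\to0$. The implementation there reuses samples from a queue of length $100$ and has a constant $\tau_j$. Our results hold for every choice of the minimizer in Step 2 and of the sampled elements.

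We call $f$ \emph{max-type} if it is the maximum of finitely many $C^3$ \emph{selection functions}. As in \cite{GU1}, we do not impose the additional condition (A2.2) of \cite{G} that $f$ is $C^2$ wherever it is differentiable. The next two lemmas are variants of Lemma 4 and Theorem 12 of \cite{G}.

\begin{lemma}\label{lem:jet}
If $f$ is max-type near $y$, then every element of $\J(y)$ consists of the Taylor coefficients at $y$ of a selection function that is active at $y$.
\end{lemma}
\begin{proof}
Suppose first that $f$ is twice differentiable at $y$. For each direction $d$, some selection function agrees with $f$ at $y+td$ for a sequence $t\searrow0$. Its Taylor polynomial at $y$ then agrees with that of $f$ on $y+\R d$. The zero sets of finitely many nonzero polynomials cannot cover $\R^n$, so one selection function has the same Taylor polynomial as $f$. The claim follows by applying this at the points $y^i$ and passing to a subsequence with a fixed selection function.
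\end{proof}

\begin{lemma}\label{lem:term}
If $f$ is convex or max-type, then every round is finite. If $f$ is also bounded below, then $j\to\infty$.
\end{lemma}
\begin{proof}
There is an $L$ with $p_J(z)\ge f(z)-L\|z-y\|$ whenever $z$ and the base point $y$ of $J$ lie in the current ball. For convex $f$ this holds because $H$ is positive semidefinite, and for max-type $f$ because $H$ is bounded. When Step 5 is reached, we have $f(\bar z)-\theta>(1-c)\tau_j\eps_j$. So the distance from $\bar z$ to each base point of $W$ exceeds $(1-c)\tau_j\eps_j/L$, which can happen only finitely often in a ball. The second claim holds because a descent step lowers $f$ by at least $c\tau_j\eps_j$.
\end{proof}

\section{Convergence to a noncritical point}\label{sec:fail}

In our construction, the Hessian at the iterate confines the search to a thin neighborhood of a plane through the origin. The plane contains no direction of descent at the origin. The method discovers two affine pieces of $f$ and steps to a point where they agree. This point lies in a second plane, where the same situation arises on a smaller scale.

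\subsection{The objective function}

For an integer $r\ge1$ and $\sigma>0$, let $\eta:=1/(2r)$ and define on $\R^3$
\begin{gather*}
\varphi(x):=x_2-x_3+\eta\sqrt{x_1^2+\sigma^2x_3^{2r}},\qquad
\alpha_\pm(x):=6x_1\pm4x_2+2x_3,\\
\alpha:=\max(\alpha_+,\alpha_-),\qquad Sx:=(x_2,x_1,-x_3).
\end{gather*}
The objective function is
\begin{equation}\label{eq:f}
f(x):=\max\{\varphi(x),\ \alpha(x),\ \varphi(Sx),\ \alpha(Sx),\ \|x\|_\infty-1\}.
\end{equation}
It is semialgebraic, has bounded level sets and is invariant under the orthogonal involution $S$. It is convex, since the square root is the Euclidean norm of the pair of nonnegative convex functions $|x_1|$ and $\sigma|x_3|^r$. For $r=1$, $\varphi(x)$ is the largest eigenvalue of
\[
\begin{pmatrix}x_2-x_3+\eta x_1&\eta\sigma x_3\\ \eta\sigma x_3&x_2-x_3-\eta x_1\end{pmatrix},
\]
so $f$ is the largest eigenvalue of a symmetric block diagonal matrix that is affine in $x$.

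The function $\varphi$ is analytic off the $x_2$-axis, and $\varphi<\alpha$ at all nonzero points of that axis. Hence $f$ is max-type near every $x\ne0$. By Lemma \ref{lem:jet}, the origin is the only point at which the assumptions of \cite{G} for convex functions can fail. The origin is not critical. Indeed, $f(0)=0$ and $f(-t,-t,0)\le-t/2$ for $t\in[0,1/2]$, so
\begin{equation}\label{eq:noncrit}
\min f\le f(0)-\tfrac14\qquad\text{and}\qquad\|g\|>\tfrac13\quad\forall g\in\partial f(0).
\end{equation}

The iterates will alternate between the open set
\[
U:=\bigl\{(x_1,x_2,-a):\ 0<a<\tfrac12,\ \ -\tfrac a2<x_2<-\tfrac a3,\ \ |x_1|<\sigma^2a^r\bigr\}
\]
and its image $SU$. The following lemma describes the models at a point of $U$.

\begin{lemma}\label{lem:model}
For each $r$ there is a $\sigma_r>0$ such that the following holds for $0<\sigma\le\sigma_r$. Let $x\in U$, $a:=|x_3|$ and $\lambda:=2r\sigma a^r$, and let $p$ be the second-order Taylor polynomial of $\varphi$ at $x$.
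\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item We have $f=\varphi$ near $x$, $a/2<f(x)<a$, $\|x\|<2a$ and $\|\nabla f(x)\|\le2$.
\item If $\|z\|\ge10a$ and $p(z)\le f(x)$, then $f(z)>f(x)$. If in addition $\|z\|\le1$, then $f=\alpha$ near $z$.
\item None of $p$, $\max(p,\alpha_+)$ and $\max(p,\alpha_-)$ has a local minimizer in the open unit ball.
\item The function $\max(p,\alpha)$ attains its minimum on $\R^3$, and the minimal value lies in $(-4\lambda,0)$. Every minimizer $z$ satisfies $z\in SU$ and $7\lambda<z_3<8\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $r$. By $o(1)$ we denote terms that vanish as $\sigma\to0$, uniformly in $x\in U$ and in the points $z$ considered. Put $w:=\sigma a^r=\eta\lambda$, $\xi:=x_1/w$ and $\nu:=\sqrt{1+\xi^2}$. Then $|\xi|<\sigma$, $w/a\le\sigma$ and $\lambda/a=o(1)$.

(a) We have $x_2-x_3\in(a/2,2a/3)$, and the square root in $\varphi(x)$ equals $\nu w=o(1)a$. Furthermore, $\alpha(x)<6\sigma^2a$ and $\alpha(Sx)<4\sigma^2a$, while $\varphi(Sx)\le(-3/4+o(1))a$ and $\|x\|_\infty<1$. Finally, $\|x\|^2\le(5/4+o(1))a^2$ and $\nabla\varphi(x)=(0,1,-1)+o(1)$.

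For the other statements we compute $p$. The Taylor polynomials of $v\mapsto\sigma|v|^r$ at $-a$ of orders one and two are
\[
\ell(v)=w\Bigl(1-r-r\frac va\Bigr),\qquad
Q(v)=w\Bigl(\frac{(r-1)(r-2)}2+r(r-2)\frac va+\frac{r(r-1)}2\frac{v^2}{a^2}\Bigr).
\]
The second-order Taylor polynomial of $(u,s)\mapsto\sqrt{u^2+s^2}$ at $(\xi w,w)$ is $(\xi u+s)/\nu+(u-\xi s)^2/(2\nu^3w)$. The chain rule gives
\begin{equation}\label{eq:p}
p(z)=z_2-z_3+\frac\eta\nu\bigl(\xi z_1+Q(z_3)\bigr)+\frac{(z_1-\xi\ell(z_3))^2}{2\nu^3\lambda}.
\end{equation}

(b) The constant and quadratic coefficients of $Q$ are nonnegative, and its linear coefficient is $o(1)$. So $p(z)<a\le\|z\|/10$ implies
\[
z_2-z_3+\frac{(z_1-\xi\ell(z_3))^2}{2\nu^3\lambda}\le\Bigl(\frac1{10}+o(1)\Bigr)\|z\|.
\]
Both $\lambda$ and $\xi\ell(z_3)$ are $o(1)\|z\|$. For $e:=z/\|z\|$ and $t:=e_3-e_2$ it follows that $e_1=o(1)$ and $t\ge-1/10-o(1)$. Hence
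\[
\frac{\alpha(z)}{\|z\|}=4|e_2|+2e_2+2t+o(1),\qquad \frac{\alpha(Sz)}{\|z\|}=4e_2-2t+o(1).
\]
If $\|z\|\le1$, then also
\[
\frac{\varphi(z)}{\|z\|}=-t+o(1),\qquad \frac{\varphi(Sz)}{\|z\|}\le t+e_2+\frac{|e_2|}2+o(1).
\]
Thus $\alpha(z)/\|z\|$ exceeds zero, and for $\|z\|\le1$ each of the other three quotients, by at least $2|e_2|+\min(t,4t)-o(1)$. Since $2|e_2|+|t|\ge|e_2|+|e_3|\ge1-o(1)$, this margin is at least $1/2-o(1)$. For small $\sigma$ we obtain $f(z)\ge\alpha(z)\ge\|z\|/4>a>f(x)$. For $\|z\|\le1$, all other terms in \eqref{eq:f} are strictly smaller than $\alpha(z)$.

(c) In the direction $(0,-1,0)$, the functions $p$ and $\alpha_+$ have slopes $-1$ and $-4$. In the direction $(-3\xi rw/a,2,3)$, the last term of \eqref{eq:p} is constant and $\alpha_-$ has slope $-2+o(1)$. For $|z_3|\le1$ we have $Q'(z_3)=o(1)$, because $r(r-1)w/a^2\le r(r-1)\sigma$. So $p$ has slope $-1+o(1)$ in this direction.

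(d) By \eqref{eq:p}, the coefficients of the convex quadratic $q(\zeta):=p(\lambda\zeta)/\lambda$ differ by $o(1)$ from those of
\[
q_0(\zeta):=\zeta_2-\zeta_3+b+\tfrac12\zeta_1^2,\qquad b:=\frac{(r-1)(r-2)}{8r^2}\in[0,\tfrac18).
\]
We have
\[
\max(q_0,\alpha)(\zeta)\ge\tfrac23q_0(\zeta)+\tfrac13\alpha(\zeta)
=\tfrac23b-3+\tfrac13(\zeta_1+3)^2+\tfrac13(2\zeta_2+4|\zeta_2|),
\]
with equality exactly when $q_0(\zeta)=\alpha(\zeta)$. So $\max(q_0,\alpha)$ has the unique minimizer $\zeta^*=(-3,0,\frac{15}2+\frac b3)$, with value $\frac23b-3$. Consider any small sphere centered at $\zeta^*$. For small $\sigma$, the function $\max(q,\alpha)$ is larger on this sphere than at $\zeta^*$. By convexity it attains its minimum, and only inside the sphere. Thus all its minimizers are $\zeta^*+o(1)$, and its minimal value is $\frac23b-3+o(1)$.

We claim that every minimizer $\zeta$ satisfies $\zeta_2=0$ exactly. Otherwise $\alpha$ is affine near $\zeta$, and a convex combination of $\nabla q(\zeta)$ and $\nabla\alpha(\zeta)$ vanishes. But the last two components of these gradients are $(1,-1)+o(1)$ and $(\pm4,2)$, which are linearly independent.

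For $z=\lambda\zeta$ we conclude that $Sz=(0,z_1,-z_3)$ with $7\lambda<z_3<8\lambda<1/2$ and $-z_3/2<z_1<-z_3/3$. Hence $Sz\in U$.
\end{proof}

\subsection{Behavior of the method}

For given $r$ and $\sigma$, we consider the following parameters.

\begin{assum}\label{ass}
Assume that
\begin{enumerate}[label=(P\arabic*),itemsep=0pt]
\item $24\tau_j\eps_j\le\eps_{j+1}$ for all large $j$,
\item either no samples are reused, or $\tau_j\ge384\,r2^r\sigma\,\eps_j^{r-1}$ for all large $j$, and
\item either $r\ge2$, or $48\sigma\le1-c$.
\end{enumerate}
\end{assum}

\begin{theorem}\label{thm:fail}
Let $f$ be given by \eqref{eq:f} with $0<\sigma\le\sigma_r$, and let Assumption \ref{ass} hold. Then there is an $a_0>0$ such that for every $x^0\in U$ with $|x^0_3|<a_0$, Algorithm \ref{alg} performs infinitely many descent steps, and consecutive iterates $x,x^+$ satisfy
\begin{equation}\label{eq:order}
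14r\sigma|x_3|^r<|x_3^+|<16r\sigma|x_3|^r .
\end{equation}
The iterates and the sequence $(x^j)_j$ converge to the origin, which is not a critical point of $f$.
\end{theorem}
\begin{proof}
\textbf{Part 1:} Choose $j_0$ such that $\eps_j\le1/2$ and the applicable inequalities in (P1) and (P2) hold for $j\ge j_0$. By (P3) we can choose $a_0$ with
\[
24a_0\le\tau_j\eps_j\ \text{ and }\ 12a_0\le\eps_j\quad\forall j\le j_0,\qquad 48r\sigma a_0^{r-1}\le1-c .
\]
For the current iterate $x$, let $a=|x_3|$ and $\lambda=2r\sigma a^r$, and let $p$ be the Taylor polynomial of $f$ at $x$. We show by induction that the following holds at the start of each round.
\begin{enumerate}[label=(I\arabic*),itemsep=0pt]
\item We have $x\in U\cup SU$, $a<a_0$ and $12a\le\eps_j$.
\item Every point $z$ sampled in Step 5 since $x$ became the iterate satisfies $\|z\|\ge10a$ and $p(z)\le f(x)$.
\item If $x$ has a predecessor $x^-$ and $a_-:=|x_3^-|$, then $a<16r\sigma a_-^r$, and all points sampled before $x$ became the iterate have norm at least $a_-$.
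\end{enumerate}
This is true initially. Consider a round at whose start it holds. By symmetry we may assume $x\in U$. The round is finite by Lemma \ref{lem:term}, and the choice of $a_0$ gives
\begin{equation}\label{eq:lambda}
24\lambda\le(1-c)a .
\end{equation}

\textbf{Part 2:} Suppose that $\tau_j\eps_j\ge24a$. Whenever Step 4 is reached, $p(\bar z)\le\theta\le f(x)-24a$. Convexity of $p$ and Lemma \ref{lem:model}(a) yield $\|\bar z-x\|\ge12a$, so $\|\bar z\|\ge10a$. By Lemma \ref{lem:model}(b), $f(\bar z)>f(x)$, and the test in Step 4 fails. Thus (I2) is preserved and the round ends in Step 3. This argument is valid whatever else $W$ contains.

\textbf{Part 3:} Suppose that $\tau_j\eps_j<24a$. Then $j>j_0$, and all points of $B_{\eps_j}(x)$ have norm less than $\frac76\eps_j<1$. No element of $W$ was sampled before $x$ became the iterate. This is clear without reuse or without a predecessor. Otherwise, (P2) and (I3) give
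\[
384\,r2^r\sigma\eps_j^r\le\tau_j\eps_j<24a<384\,r\sigma a_-^r .
\]
So $\eps_j<a_-/2$, and by (I3) the older base points lie outside the ball.

By (I2), Lemma \ref{lem:model}(b) and Lemma \ref{lem:jet}, each polynomial in the initial model is therefore $p$, $\alpha_+$ or $\alpha_-$. The minimizers in Lemma \ref{lem:model}(d) have norm less than $16\lambda<a$, so they lie in $B_{\eps_j}(x)$. Hence $\theta<0$ for any model made of these polynomials. When Step 4 is reached, there are two possibilities.

If $\alpha_+$ or $\alpha_-$ is missing from the model, then $\|\bar z-x\|=\eps_j$ by Lemma \ref{lem:model}(c). Thus $\|\bar z\|\ge10a$ and $p(\bar z)\le\theta<f(x)$. By Lemma \ref{lem:model}(b), the test in Step 4 fails and Step 5 adds $\alpha_+$ or $\alpha_-$. This preserves (I2) and the form of the model.

If both are present, then $\bar z$ is one of the minimizers in Lemma \ref{lem:model}(d). Applying Lemma \ref{lem:model}(a) to $S\bar z$ and using \eqref{eq:lambda}, we get
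\[
f(\bar z)<8\lambda\le-4\lambda+(1-c)\frac a2<c\theta+(1-c)f(x).
\]
So $\bar z\in SU$ becomes the next iterate. It satisfies \eqref{eq:order} and $|\bar z_3|<a/3$. All points sampled so far have norm at least $a$, so (I1)--(I3) hold in the next round.

\textbf{Part 4:} If the round ends in Step 3, then
\begin{equation}\label{eq:stall}
a<2\tau_j\eps_j .
\end{equation}
In Part 2 this is immediate, and in Part 3 it follows from $\tau_j\eps_j>f(x)-\theta>a/2$. Hence $12a\le\eps_{j+1}$, by (P1) if $j\ge j_0$ and by the choice of $a_0$ otherwise. This completes the induction.

By (P1), $\tau_j\eps_j\to0$, so \eqref{eq:stall} shows that each iterate is left after finitely many rounds. Each descent step divides $a$ by more than $3$, and $\|x\|<2a$. Thus the iterates tend to $0$. By Lemma \ref{lem:term}, the sequence $(x^j)_j$ is infinite, and it has the same limit. The origin is not critical by \eqref{eq:noncrit}.
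\end{proof}

\begin{remark}\label{rem:cases}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Without reuse, the single function with $r=2$ and $\sigma=\sigma_2$ is a counterexample for every $c$ and all sequences with $\tau_j\eps_j=o(\eps_{j+1})$. By \eqref{eq:order}, the iterates approach the noncritical point Q-quadratically. For each fixed $c$, we can instead take $r=1$ and obtain a maximum eigenvalue function.
\item If also $\tau_j\ge\eps_j^{\,\kappa}$ for some $\kappa>0$ and all large $j$, then any $r>\kappa+1$ gives a counterexample for every rule of reuse.
\item The experiments in \cite{G} use $c=1/2$, $\eps_j=10^{2-j}$ and $\tau_j=10^{-5}$. Continued for all $j$, these satisfy Assumption \ref{ass} with any reuse for $r=1$ and $\sigma\le\min(\sigma_1,10^{-8})$. By \eqref{eq:noncrit}, the limit is far from critical at this tolerance.
\end{enumerate}
\end{remark}

\subsection{Arbitrary parameters and a safeguard}

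If the function may depend on the parameters and need not be semialgebraic, then Assumption \ref{ass} can be dropped. It suffices to make the Newton steps summable, which is the familiar obstruction in trust-region methods.

\begin{proposition}\label{prop:any}
For any vanishing sequences $(\eps_j)_j$ and $(\tau_j)_j$, there are an open interval and a convex $C^1$ function $f:\R\to\R$ with bounded level sets, twice differentiable off a countable set, with the following property. For every $c$, every rule of reuse and every $x^0$ in the interval, the iterates converge to a point where $f'=1$.
\end{proposition}
\begin{proof}
Choose $j_1<j_2<\dots$ such that $\tau_{j_k}\le1/8$, $\eps_{j_k}=\min_{j\le j_k}\eps_j$ and $\eps_{j_{k+1}}\le\eps_{j_k}/4$. Put
\[
d_k:=\frac{\eps_{j_k}}2,\qquad y_k:=\sum_{l\ge k}d_l,\qquad h_k:=\frac{1+3\cdot2^{-k-2}}{d_k}.
\]
Let $I_k$ be the open interval with center $y_k$ and length $2^{-k-1}/h_k<d_k/4$. These intervals are disjoint. Let $f(0)=0$ and $f'(0)=1$, and obtain $f$ by integrating twice the function that equals $h_k$ on $I_k$, $1$ on $(-\infty,-1)$ and $0$ elsewhere. Then $1\le f'\le3/2$ on $[0,\infty)$ and $f'(y_k)=h_kd_k$.

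For $x\in I_k$, the Taylor polynomial $p_x$ is minimized at $y_{k+1}$. With $d:=x-y_{k+1}\in(\frac78d_k,\frac98d_k)$ we have
\[
d/2\le f(x)-\min p_x\le3d/4<f(x)-f(y_{k+1}).
\]
Start in $I_1$, and suppose that the $k$-th iterate is $x\in I_k$, with $x=y_k$ if $k\ge2$, and that $j\le j_k$. If $W$ contains a sample from an earlier iterate, then $\theta>f(x)$ by the last inequality, and $j$ is increased. Otherwise $\bar z=y_{k+1}$, since $\eps_j\ge2d_k$, and either $j$ is increased or $\bar z$ is accepted. In particular, Step 5 is never reached.

For $j=j_k$, all earlier iterates have distance at least $\frac78d_{k-1}>\eps_j$ from $x$, and $d/2>\tau_j\eps_j$. So the step to $y_{k+1}$ is taken at $j=j_k$ at the latest. By induction, the iterates converge to $0$.
\end{proof}

Both failures are caused by the second-order terms alone. The argument behind Lemma 6 of \cite{G} shows that a growing cutoff removes them.

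\begin{proposition}\label{prop:safe}
Let $f$ be convex with bounded level sets and with $\J(y)\neq\emptyset$ for all $y$. Let $\tau_j\to0$, and let $M_j\ge0$ satisfy $M_j\eps_j\to0$. If every matrix $H$ with $\|H\|>M_j$ is replaced by $0$ in the models for the radius $\eps_j$, then $f(x^j)\to\min f$.
\end{proposition}
\begin{proof}
Lemma \ref{lem:term} still applies. By convexity, $\T\le f+2M_j\eps_j^2$ on the ball. With $\rho_j:=\tau_j+2M_j\eps_j$, Step 3 therefore implies $f>f(x^j)-\rho_j\eps_j$ on $B_{\eps_j}(x^j)$. Let $D$ be the diameter of the initial level set. Convexity along the segment from $x^j$ to a minimizer gives $f(x^j)-\min f\le\rho_j\max(\eps_j,D)\to0$.
\end{proof}

For $M_j=\eps_j^{-1/2}$, this cutoff is eventually inactive if the Hessians are locally bounded.

\section{Speed of convergence}\label{sec:rate}

We now consider max-type functions with \emph{quadratic growth}, meaning that
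\begin{equation}\label{eq:qg}
f(x)\ge f(x^*)+\mu\|x-x^*\|^2\qquad\forall x\in\R^n
\end{equation}
for some $x^*$ and $\mu>0$. The method has \emph{memory at most $M$} if it only reuses elements that were sampled while $x$ or one of its $M$ predecessors was the iterate. A queue holding the last $M$ samples has this property. The method \emph{keeps $M$ iterates} if Step 1 always includes the samples at those of the $M$ preceding iterates that lie in the ball.

For the bundle Newton method of \cite{LW}, a lower bound on the bundle size follows from the number of gradients needed to certify criticality. That argument does not apply here, since $W$ can grow without limit within a round. Instead, we make Step 4 succeed before the model is complete.

\subsection{Linear convergence with short memory}

Let $m\ge2$ and $s:=(1-c)/3$. On $\R^m$, with indices taken modulo $m$, define
\begin{equation}\label{eq:F}
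\begin{gathered}
f:=\max_{1\le k\le m}f_k,\qquad f_k(x):=\gamma(x_k)+\|y^k(x)\|^4,\qquad \gamma(t):=t^2-t^3+t^4,\\
y^k(x):=\bigl(x_{k+1}+\tfrac32sx_k,\ x_{k+2},\dots,x_{k+m-1}\bigr).
\end{gathered}
\end{equation}
Since $\gamma''>0$ and $\gamma(t)\ge\frac34t^2$, the $f_k$ are convex polynomials and \eqref{eq:qg} holds with $x^*=0$. By Lemma \ref{lem:jet}, $f$ belongs to the convex class for which \cite{G} proves convergence. It also satisfies the cubic error estimate of Lemma 7 there, on which the conjecture is based. The term $-t^3$ will make old Taylor polynomials too low to affect the next step.

\begin{theorem}\label{thm:linear}
Let $f$ be given by \eqref{eq:F}. Assume that $6\tau_j\eps_j\le\eps_{j+1}^2$ for all large $j$ and that the method has memory at most $m-2$. Then there is an open set of initial points, with $0$ in its closure, from which the method performs infinitely many descent steps, and consecutive iterates $x,x^+$ satisfy
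\[
\frac{1-c}4\,\|x\|_\infty<\|x^+\|_\infty<\frac{1-c}2\,\|x\|_\infty .
\]
In particular, reaching distance $\delta$ from the minimizer takes $\Omega(\log(1/\delta))$ oracle calls.
\end{theorem}
\begin{proof}
For a sufficiently small $t_0>0$, let
\[
V_k:=\{x:\ 0<x_k<t_0,\ \ |x_{k+i}|<s^ix_k/4\ \text{ for }1\le i\le m-1\}.
\]
The initial points are those in $V_1$. All constants in $O(\cdot)$ depend only on $m$ and $c$.

\textbf{Part 1:} Let $x\in V_k$ and $t:=x_k=\|x\|_\infty$. Then $\|x\|\le9t/8$. Since $f_i(x)=x_i^2+O(t^3)$ for all $i$, we have $f=f_k$ near $x$. Let $p_x$ be the Taylor polynomial at $x$.

In the linear coordinates $(x_k,y^k)$, the function $f_k$ is separable. Its Hessian at $x$ is positive definite because $y^k(x)\ne0$. A Newton step multiplies $y^k$ by $2/3$ and maps $t$ to $(8t^3-3t^2)/\gamma''(t)$. So the unique minimizer $z$ of $p_x$ satisfies
\begin{equation}\label{eq:newton}
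z_k=O(t^2),\qquad z_{k+1}=st+\tfrac23x_{k+1}+O(t^2),\qquad z_{k+i}=\tfrac23x_{k+i}\quad(2\le i\le m-1).
\end{equation}
For small $t_0$, this gives
\begin{equation}\label{eq:ratio}
\tfrac34st<z_{k+1}<\tfrac54st<\tfrac12t,\qquad z\in V_{k+1},\qquad\|z-x\|<2t .
\end{equation}

\textbf{Part 2:} At $0$, the Taylor polynomial of $\gamma$ centered at $t$ has value $-t^3+3t^4$ and slope $O(t^2)$. The Taylor polynomial of $\|y^k(\cdot)\|^4$ at $x$ is $O(t^4)$ on $B_{2t}(0)$. Therefore
\begin{equation}\label{eq:low}
p_x(v)=-t^3+O(t^4)\qquad\text{whenever }\|v\|\le2t\text{ and }|v_k|\le|z_k| .
\end{equation}
In particular, this holds for $v=z$.

Suppose that all iterates up to $x$ were produced by the steps \eqref{eq:newton}. Let $\tilde x\in V_l$ be the iterate $d$ steps before $x$, where $1\le d\le m-2$ and $l=k-d$, and put $\tilde t:=\tilde x_l\ge2t$. The steps from $V_{l+1},\dots,V_{l+d}$ each multiply the $l$-th coordinate by $2/3$, because $m-d\ge2$. So \eqref{eq:low} for $\tilde x$ applies at the point $z$. For small $t_0$,
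\begin{equation}\label{eq:inactive}
p_{\tilde x}(z)=-\tilde t^{\,3}+O(\tilde t^{\,4})<-t^3+O(t^4)=p_x(z).
\end{equation}

\textbf{Part 3:} Let $6\tau_j\eps_j\le\eps_{j+1}^2$ for $j\ge j_0$, and decrease $t_0$ so that $2t_0\le\eps_j$ for $j\le j_0$. We show by induction over the rounds that $2t\le\eps_j$, that only iterates are sampled, and that all descent steps are given by \eqref{eq:newton}.

By the bound on the memory and \eqref{eq:inactive}, we have $\T\ge p_x$ with equality at $z$. By \eqref{eq:ratio}, $z$ lies in the ball. Hence $\bar z=z$ and $\theta=-t^3+O(t^4)<0$. If Step 4 is reached, its test succeeds, since
\[
f(z)\le\tfrac{25}{144}(1-c)^2t^2+O(t^3)\qquad\text{and}\qquad c\theta+(1-c)f(x)=(1-c)t^2+O(t^3).
\]
If the round ends in Step 3, then $\tau_j\eps_j>f(x)\ge\frac34t^2$, which preserves $2t\le\eps_{j+1}$. This completes the induction. Since $\tau_j\eps_j\to0$, each iterate is eventually left, and \eqref{eq:ratio} gives the stated bounds.
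\end{proof}

Running the method on $Cf$ is equivalent to running it on $f$ with tolerances $\tau_j/C$. After scaling $f$, the theorem thus covers all sequences with $\tau_j\eps_j=O(\eps_{j+1}^2)$.

\subsection{Sharpness of the memory bound}

One more iterate changes the picture. The proof adapts the counting of selection functions in Lemma 4.1(b) of \cite{GU1}.

\begin{theorem}\label{thm:fast}
Let $f$ be the maximum of $m$ functions of class $C^3$ and satisfy \eqref{eq:qg}. Assume that $\eps_j^2=o(\tau_j)$ and $\tau_j\eps_j=o(\eps_{j+1}^2)$, and that the method keeps $m-1$ iterates. If $x^0$ is sufficiently close to $x^*$, then for all large $j$, at most $m(m+1)$ oracle calls are made with the radius $\eps_j$, and $\|x^j-x^*\|\le\eps_{j+1}/2$.
\end{theorem}
\begin{proof}
Put $f^*:=f(x^*)$. There is a $K$ such that on any ball of radius $\eps$ inside $B_1(x^*)$, each selection function differs by at most $K\eps^3$ from its Taylor polynomials centered in that ball. Choose $j_0$ such that
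\[
\eps_j\le\tfrac12,\qquad 2K\eps_j^2<\min(c,1-c)\,\tau_j,\qquad 8\tau_j\eps_j\le\mu\eps_{j+1}^2\qquad\forall j\ge j_0 .
\]
Let $f(x^0)-f^*\le\mu\eps_{j_0}^2/4$. Suppose that $f(x)-f^*\le\mu\eps_j^2/4$ when the radius $\eps_j$ is first used, which is true for $j=j_0$. By \eqref{eq:qg}, all iterates for this radius lie in $B_{\eps_j/2}(x^*)$. So the ball around each of them contains $x^*$ and all the others. Lemma \ref{lem:jet} gives $\theta\le\T(x^*)\le f^*+K\eps_j^3$. If a selection function that is active at $\bar z$ is already represented in $W$, then
\begin{equation}\label{eq:repeat}
f(\bar z)\le\theta+K\eps_j^3\le f^*+2K\eps_j^3 .
\end{equation}
Step 5 requires $f(\bar z)-\theta>(1-c)\tau_j\eps_j$, so it always adds a new selection function. Thus a round makes at most $m$ oracle calls.

Suppose that $m$ descent steps are made with this radius. Then the samples at two of the first $m+1$ iterates belong to the same selection function. The earlier sample was in $W$ when the later iterate was computed. By \eqref{eq:repeat}, the later iterate has a value below $f^*+c\tau_j\eps_j$, so no further descent step is possible with this radius. Hence there are at most $m+1$ rounds.

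The last round gives $f(x^j)<\theta+\tau_j\eps_j\le f^*+\mu\eps_{j+1}^2/4$. This continues the induction and, by \eqref{eq:qg}, bounds $\|x^j-x^*\|$.
\end{proof}

\begin{remark}
The sequences given by $\eps_1<1$, $\eps_{j+1}=\eps_j^{5/4}$ and $\tau_j=\eps_j^{7/4}$ satisfy the assumptions of both theorems. On the function \eqref{eq:F}, from the same initial points, the method then needs $\Omega(\log(1/\delta))$ oracle calls with memory at most $m-2$, and $O(\log\log(1/\delta))$ calls if it keeps $m-1$ iterates.
\end{remark}

\section{Conclusion}\label{sec:concl}

The convergence theorem of \cite{G} does not extend to all convex functions that are twice differentiable almost everywhere, for any choice of vanishing parameter sequences. Under Assumption \ref{ass}, semialgebraic structure does not rescue it. For max-type functions with quadratic growth and parameters with $\tau_j\eps_j=O(\eps_{j+1}^2)$, no fixed queue length guarantees superlinear convergence. The following questions are not settled by our results.
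\begin{itemize}
\item Theorem \ref{thm:fail} does not cover radii that drop so quickly that (P1) fails. Can such radii ensure convergence for all convex semialgebraic functions with bounded level sets? Likewise, Theorem \ref{thm:linear} says nothing when $\tau_j\eps_j/\eps_{j+1}^2$ is unbounded.
\item With reuse and $\tau_j\to0$, we need $r\ge2$. Is there a counterexample in this regime among maximum eigenvalue functions of affine matrix maps?
\item The cutoff in Proposition \ref{prop:safe} restores convergence. We do not know whether it is compatible with the fast convergence observed in \cite{G} for a function with unbounded Hessians.
\end{itemize}

\end{document}
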